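\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.03in]{geometry}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\wh}{\widehat}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\Probe}{\operatorname{Probe}}

\title{The Batch Complexity of Lipschitz Bandits\\ in Arbitrary Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\vspace{-1.2cm}

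\begin{abstract}
The zooming regret bound $\widetilde{\cO}(T^{(d_z+1)/(d_z+2)})$ holds on every
metric space, but the algorithms that reach it in $\cO(\log\log T)$ batches
need a doubling space. We determine how many batches are needed without
doubling. A look-ahead algorithm attains the zooming bound on any compact
space, with an absolute constant and without knowing $d_z$. It uses a fixed
grid of $\cO(\Psi_T)$ batches, where $\Psi_T$ measures the depth of the
branching patterns in the space. For every space, no fixed grid of smaller
order serves all of its arm sets, and adaptive grids save at most a factor
$\cO(\log\log T)$. The worst-case batch complexity is $\Theta(\log\log T)$ for
doubling spaces, $\Theta(\sqrt{\log T})$ for spaces of finite covering
dimension, and $\Theta(\log T)$ in general. The last two lower bounds hold
even for adaptive grids and known $d_z$.
\end{abstract}

\section{Setup and relation to earlier results}

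We use the model of \cite{fhw}, with the cube replaced by a known compact
metric space $(\A,D)$ of diameter at most $1$. The mean reward $\mu$ is
$1$-Lipschitz, the noise is independent standard Gaussian,
$\Delta_x=\mu^\star-\mu(x)$, and $R(T)=\sum_{t\le T}\Delta_{x_t}$. A policy
with $B$ batches sees rewards only at the points of a grid
$0=t_0\le t_1\le\dots\le t_B=T$. The grid is \emph{fixed} if it is chosen
before play. It is \emph{adaptive} if $t_i$ may depend on the rewards seen by
time $t_{i-1}$.

Let $\Ball(Y,r)$ be the closed $r$-neighborhood of a point or set $Y$. A set is
\emph{$r$-separated} if its pairwise distances are at least $r$, and $P(Y,r)$
is the largest size of such a subset of $Y$. The space has \emph{covering
dimension} at most $d$ if $P(\A,r)=\cO(r^{-d})$ as $r\to0$. For $T\ge3$, put
\[
  S(r)=\{x:\Delta_x\le r\},\qquad N_r=P(S(16r),r),\qquad H=16\log T.
\]
On the cube, $N_r$ counts disjoint open balls of radius $r/2$ centered in
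$S(16r)$, as in \cite{fhw,feng}. We measure regret against $T\rho$, where
\begin{equation}
  \rho=\rho(\mu):=\inf\{s>0:\ HN_r\le Ts^2\text{ for all }r\ge s\}.
  \label{eq:rho}
\end{equation}
If $N_r\le C_zr^{-d_z}$ for $0<r<1$, then trying $s=(HC_z/T)^{1/(d_z+2)}$ gives
\begin{equation}
  T\min\{1,\rho\}\le (16C_z\log T)^{\frac1{d_z+2}}\,T^{\frac{d_z+1}{d_z+2}}.
  \label{eq:zoom}
\end{equation}

With immediate feedback, the zooming algorithm \cite{ksu} achieves the order
\eqref{eq:zoom} on any metric space, up to the numerical conventions in $N_r$.
With batched feedback, the familiar answer is $\Theta(\log\log T)$ batches. It
was proved for finitely many arms in \cite{prcs,ghrz}, and for $[0,1]^d$ with
known $d_z$ in Theorems~5 and~10 of \cite{fhw}. Feng \cite{feng} removed the
knowledge of $d_z$, using $\cO(d\log\log T)$ batches and an extra factor
$2^{\cO(d)}\log\log T$ in the regret. Related work treats nondegenerate
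rewards on doubling spaces \cite{lsw}, memory constraints \cite{lh}, and finer
sequential bounds \cite{pp}.

The algorithms of \cite{fhw,feng} save batches by subdividing each surviving
cell through many scales at once. Doubling is what makes this affordable.
Without it the answer changes. The table gives the number of batches needed to
come within logarithmic factors of \eqref{eq:zoom} on the worst space of each
kind.

\begin{center}
\begin{tabular}{lll}
\toprule
Arm space & Batches & Reference\\
\midrule
doubling & $\Theta(\log\log T)$ & \cite{fhw,feng} for the cube; Corollary~\ref{cor:upper}\\
finite covering dimension & $\Theta(\sqrt{\log T})$ & Corollary~\ref{cor:upper}, Theorem~\ref{thm:sqrt}\\
arbitrary compact & $\Theta(\log T)$ & Corollary~\ref{cor:upper}, Theorem~\ref{thm:cube}\\
\bottomrule
\end{tabular}
\end{center}

All three rates come from one geometric quantity.

\begin{definition}
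Let $m,b\ge2$. A \emph{$(b,0)$-tree} is a single point. An
\emph{$(m,b,k)$-forest} of scale $s>0$ is a union of $m$ sets, each a
$(b,k)$-tree of diameter at most $s/64$, at mutual distances at least $s$. A
\emph{$(b,k+1)$-tree} is a $(b,b,k)$-forest. We call $k$ the \emph{depth} of
a $(b,k)$-tree or an $(m,b,k)$-forest. Its \emph{scales} are all the numbers
$s$ used in its recursive construction. A forest is \emph{critical} if, for
some $r\in(0,1]$, its scales lie in $[r/b,r]$ and
\begin{equation}
  m\ge b,\qquad b^{10}\le\frac{Tr^2}{Hm}\le b^{25}.
  \label{eq:critical}
\end{equation}
Let $\kappa(b)$ be the largest $k$ for which $\A$ contains a critical
$(m,b,k)$-forest, or $0$ if there is none. Let $W_T=\{2,4,16,256,\dots\}$ be
obtained by repeated squaring, ending at the first $b$ with $b^{26}\ge T$. The
\emph{branching depth} of $\A$ is
\[
  \Psi_T=\Psi_T(\A):=\sum_{b\in W_T}\bigl(1+\kappa(b)\bigr).
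\]
\end{definition}

Scales shrink by a factor of at least $64$ at each step of the recursion. For
$b=2^\ell\in W_T$ we therefore have
\begin{equation}
  \kappa(b)\le\ell/6,\qquad \ell\le\log_2T,\qquad |W_T|\le1+\log_2\log_2T.
  \label{eq:basic}
\end{equation}

Let $r_i=2^{-i}$. Let $V_0$ consist of one arm, and for $i\ge1$ let $V_i$ be a
maximal $r_i$-separated subset of $\A$. Every arm is within $r_i$ of $V_i$.
Write $\Gamma_i(Y)=V_{i+1}\cap\Ball(Y,2r_i)$.

The algorithm keeps a level $j$, an active set $A\subseteq V_j$, and the
largest size $K$ that the active set has had. It runs in epochs. In an epoch
with parameter $b=2^\ell$ and starting level $j$, let $\dep(Y)$ be the largest
$k$ such that $Y$ contains a $(b,k)$-tree with scales in $[r_j/(2b),r_j/2]$.
The epoch uses three instructions.
\begin{itemize}
\item \emph{Test $y$ at level $i$}: play $y$ for $\lceil H/r_i^2\rceil$ rounds
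and record the average $\wh\mu_i(y)$. A test is never repeated within an epoch,
and tests from earlier epochs are discarded.
\item $\Probe(U,k,i)$: for each $i'$ with $i<i'\le j+\ell$, test at level $i'$
all points of a maximal $r_{i'}$-separated subset of
$\{y\in U:\dep(\Ball(y,2^{-8}r_{i'}))\ge k\}$.
\item \emph{Open $u\in V_i$}: test $u$ at level $i$ and run
$\Probe\bigl(\Ball(u,r_i),\,\dep(\Ball(u,2r_i)),\,i\bigr)$.
\end{itemize}

\begin{algorithm}[H]
\caption{Look-Ahead Batched Lipschitz Narrowing (LA-BLiN)}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} metric space $\A$ and horizon $T$. Set $j=0$, $A=V_0$, $K=1$.
\FOR{$b=2^\ell\in W_T$ in decreasing order}
\FOR{$p=26,25,\dots,14$}
  \STATE Give epoch $(b,p)$ exactly $11\kappa(b)+23$ batches, each of length
  $\lfloor2\ell^2b^{5-p}T\rfloor$. In rounds not used by tests, play an arm of $A$.
  \IF{$\gamma:=HK/(Tr_j^2)<b^{1-p}$}
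    \STATE Set $M=bK$.
    \STATE \emph{First batch.} Open every $u\in A$ and run
    $\Probe(\Ball(A,r_j),\kappa(b)+1,j)$.
    \STATE \emph{Each later batch.} For every $j\le i<j+\ell$, sort the points
    already tested at level $i$ by decreasing $\wh\mu_i$. Take the longest
    initial segment $Y$ with $|\Gamma_i(Y)|\le M$, and open every point of
    $\Gamma_i(Y)$.
    \STATE \emph{After the last batch.} Let $G_i$ be the set of points tested at
    level $i$ whose estimate is within $3r_i$ of the best estimate at that level.
    \STATE Let $I$ be the least $i\in[j,j+\ell)$ with $|\Gamma_i(G_i)|>M$, or
    $j+\ell$ if there is none.
    \STATE Set $A\leftarrow\Gamma_I(G_I)$, $j\leftarrow I+1$,
    $K\leftarrow\max\{K,|A|\}$.
  \ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{Cleanup:} play an arm of $A$ in one final batch.
\end{algorithmic}
\end{algorithm}

If $A$ is empty, any arm may be played in its place. The grid depends only on
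$\A$ and $T$. The quantities $\kappa$ and $\dep$ are purely geometric, and we
make no claim about the cost of computing them.

Several ingredients have precedents. Using the observed ratio $\gamma$ in place
of $d_z$ is the idea of \cite{feng}. Expanding the best-ranked points at each
level appears in \cite{bgv}. Our trees are finite relatives of the ball-trees
of \cite{ksu}, and their depth serves as a potential in the manner of
\cite{littlestone}. Few-round search that discards many candidates per round is
studied for decision trees in \cite{ggn}. Our lower bounds hide a fresh block of
the instance from each batch, a device familiar from parallel optimization
\cite{nemirovski}.

\section{Regret and batch complexity}

\begin{theorem}[Zooming regret on any metric space]
\label{thm:upper}
Let $T\ge3$. Algorithm~\ref{alg} uses a fixed grid of at most $300\,\Psi_T$
batches. For every $1$-Lipschitz $\mu$,
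\[
  R(T)\le6000\,T\rho(\mu)
\]
holds with probability at least $1-2T^{-7}$, and also in expectation. The same
grid gives the same guarantee on every compact arm set $\A'\subseteq\A$, with
$\rho$ computed in $\A'$.
\end{theorem}

\begin{proof}
We begin by checking that the tests fit into the grid. The main step shows that
an epoch keeps up with an optimal arm, because the depth of the space around
that arm drops every eleven batches. We then add up the regret.

The number of batches is $1+13\sum_b(11\kappa(b)+23)\le300\Psi_T$. The proof
uses only two facts about $\kappa(b)$: the bound \eqref{eq:basic}, and the
absence of critical forests of depth $\kappa(b)+1$. Both pass to subsets, so
the last assertion follows by running the algorithm on $\A'$ with the values
$\kappa(b)$ of $\A$.

\paragraph{Feasibility of the grid.}
Call an epoch \emph{working} if the condition in line~5 holds. A working epoch
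multiplies $\gamma$ by at least $b$, since either $K$ grows beyond $bK$ or $j$
grows by $\ell+1$. Initially $\gamma\ge1/T$, and
$b^{-13}=(\sqrt b\,)^{-26}$. By induction,
\begin{equation}
  \gamma\ge b^{-p}\ \text{ at the start of epoch }(b,p),
  \qquad
  \gamma\ge2^{-13}\ \text{ at Cleanup}.
  \label{eq:schedule}
\end{equation}

Fix a working epoch. Suppose that $\Probe(U,k,i)$ selects at least $m\ge2$
points at some level $i'$. For $m$ of these points $y$, choose a $(b,k)$-tree
in $\Ball(y,2^{-8}r_{i'})$ with scales in $[r_j/(2b),r_j/2]$. The trees have
diameter at most $r_{i'}/128$ and mutual distances at least $r_{i'}/2$. They
form an $(m,b,k)$-forest of scale $r_{i'}/2$, contained in
$\Ball(U,2^{-8}r_{i'})$, with all scales in the same interval.

When $u\in V_i$ is opened, $m=b$ would give a tree in $\Ball(u,2r_i)$ that is
deeper than $\dep(\Ball(u,2r_i))$. So opening a point takes at most
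$1+\ell(b-1)\le\ell b$ tests.

For the additional probe in the first batch, take $m=M\ge b$ and $r=r_j/2$.
Since $b^{-p}\le\gamma<b^{1-p}$, we have
$Tr^2/(HM)=1/(4b\gamma)\in[b^{10},b^{25}]$. The forest would thus be critical
of depth $\kappa(b)+1$, which is impossible. So this probe takes at most
$\ell M$ tests.

The first batch therefore has at most $K\ell b+\ell M=2\ell M$ tests. A later
batch opens at most $\ell M$ points. In both cases there are at most $\ell^2bM$
tests, each of at most $2Hb^2/r_j^2$ rounds. Their total length is at most
$2\ell^2b^4\gamma T<2\ell^2b^{5-p}T$, so they fit.

By \eqref{eq:basic}, the length of epoch $(b,p)$ is at most
\begin{equation}
  2\ell^2(2\ell+23)\,b^{5-p}T\le66\,b^{6-p}T.
  \label{eq:length}
\end{equation}
These lengths sum to at most $132T\sum_bb^{-8}<T$, so every epoch is completed.

\paragraph{Concentration and the invariant.}
The arm and level of a test are chosen before its rewards are drawn. Given the
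past, a test at level $i$ has error above $r_i$ with probability at most
$2e^{-H/2}=2T^{-8}$. There are at most $T$ tests. Hence, with probability at
least $1-2T^{-7}$,
\begin{equation}
  |\wh\mu_i(y)-\mu(y)|\le r_i\qquad\text{for every test}.
  \label{eq:event}
\end{equation}
Assume \eqref{eq:event} from now on. Fix an optimal arm $x^\star$ and points
$v_i\in V_i$ with $D(v_i,x^\star)\le r_i$. We prove that between epochs
\begin{equation}
  v_j\in A\subseteq V_j\cap S(16r_j).
  \label{eq:invariant}
\end{equation}
This is true initially. Suppose it holds at the start of a working epoch, and
let $G_i$ and $I$ be the values computed at the end of that epoch.

Call a test of $y$ at level $i$ \emph{close} if $D(y,x^\star)\le r_i$. A close
test has $\wh\mu_i(y)\ge\mu^\star-2r_i$, while every estimate at level $i$ is at
most $\mu^\star+r_i$. Thus $y\in G_i$, and every point that is ever ranked ahead
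of $y$ also lies in $G_i$. If $i<I$, then $|\Gamma_i(G_i)|\le M$, so $y$ belongs
to the segment chosen in each subsequent batch. Since $D(v_{i+1},y)\le2r_i$, we
obtain the following rule.
\begin{equation}
  \parbox{0.82\linewidth}{If $i<I$ and a close test at level $i$ is made by
  batch $n$, which is not the last batch of the epoch, then $v_{i+1}$ is opened
  by batch $n+1$.}
  \label{eq:step}
\end{equation}

\paragraph{Keeping up with the optimal arm.}
We claim that $v_I$ is tested at level $I$. This is clear if $I=j$, so let
$I>j$. Say that batch $n$ \emph{reaches} $(i,k)$ if, by its end, close tests
have been made at level $i$ and at every level $i'\in(i,j+\ell]$ satisfying
\begin{equation}
  \dep\bigl(\Ball(x^\star,2^{-8}r_{i'})\bigr)\ge k.
  \label{eq:deep}
\end{equation}
If $x^\star\in U$, then $\Probe(U,k,i)$ makes a close test at each such $i'$, by
maximality of the separated set. Hence the first batch reaches
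$(j,\kappa(b)+1)$. Likewise, once $v_i$ is opened, the pair
$(i,\dep(\Ball(v_i,2r_i)))$ is reached.

Suppose that batch $n$ reaches $(i,k)$ with $i<I$, and that at least eleven
batches remain. Let $i'$ be the largest level in $(i,I)$ satisfying
\eqref{eq:deep}, and let $i'=i$ if there is none. Applying \eqref{eq:step}
repeatedly shows that $v_{i'+h}$ is opened by batch $n+h$, for
$1\le h\le\min\{11,I-i'\}$. If $I\le i'+11$, the claim follows.

Otherwise $i'+1<I$, so \eqref{eq:deep} fails at level $i'+1$. Moreover,
\[
  \Ball(v_{i'+11},2r_{i'+11})\subseteq\Ball(x^\star,3r_{i'+11})
  \subseteq\Ball(x^\star,2^{-8}r_{i'+1}).
\]
Batch $n+11$ thus reaches a pair $(i'+11,k')$ with $i'+11<I$ and $0\le k'<k$.
Starting from $k=\kappa(b)+1$, this alternative can occur at most
$\kappa(b)+1$ times. So $v_I$ is tested by batch
$1+11(\kappa(b)+2)=11\kappa(b)+23$, as claimed.

It follows that $v_I\in G_I$ and $v_{I+1}\in\Gamma_I(G_I)$. Every $y\in G_I$
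has $\wh\mu_I(y)\ge\wh\mu_I(v_I)-3r_I\ge\mu^\star-5r_I$, and hence
$\Delta_y\le6r_I$. Points of $\Gamma_I(G_I)$ then have gap at most
$8r_I=16r_{I+1}$. This proves \eqref{eq:invariant}.

\paragraph{Summation.}
By \eqref{eq:invariant}, $K\le\max_{i\le j}N_{r_i}$. If $r_j>\rho$, then
\eqref{eq:rho} gives $HK\le T\rho^2$, that is, $r_j\sqrt\gamma\le\rho$. In all
cases,
\begin{equation}
  r_j\le\rho\max\{1,\gamma^{-1/2}\}.
  \label{eq:radius}
\end{equation}
Within an epoch, every point tested at level $i$ lies within $4(r_j-r_i)$ of
$A$. This follows by induction: a probe from level $i$ or an application of
$\Gamma_i$ moves by at most $2r_i=4(r_i-r_{i+1})$ and raises the level. So every
arm played in the epoch has gap at most $20r_j$.

Combining \eqref{eq:schedule}, \eqref{eq:length} and \eqref{eq:radius}, and
adding the Cleanup batch, we get
\[
  R(T)\le1320\,T\rho\sum_{b\in W_T}\sum_{p\ge14}b^{6-p/2}+16\cdot2^{13/2}\,T\rho
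  \le(3960+1449)\,T\rho.
\]
The failure of \eqref{eq:event} adds at most $2T^{-6}$ to the expectation. This
is less than $T\rho$, because $\rho\ge\sqrt{H/T}$.
\end{proof}

\begin{corollary}[Explicit batch bounds]
\label{cor:upper}
\leavevmode
\begin{enumerate}[(a)]
\item Every space has $\Psi_T=\cO(\log T)$.
\item If $P(\Ball(x,r),s)\le L(r/s)^d$ for all $x$ and all
$T^{-1/2}\le s\le r\le1$, then
\[
  \Psi_T\le(1+d)(1+\log_2\log_2T)+4\sqrt{\log_2L}.
\]
In particular, $\Psi_T$ is $\cO(\log\log T)$ on a doubling space,
$\cO(\sqrt{\log T})$ on a space of finite covering dimension, and
$\cO(\sqrt{\log n}+\log\log T)$ on any space with $n$ points.
\item If $\A$ has finite covering dimension, there is a constant $C=C(\A)$ such
that, for every $B\ge1$, a fixed-grid policy with at most $B$ batches has
$\E R(T)\le6000\,T^{C/B}\,T\rho(\mu)$ for all $\mu$.
\end{enumerate}
\end{corollary}

\begin{proof}
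Part (a) follows from \eqref{eq:basic}, since $\ell$ ranges over powers of two.

For (b), one tree of a critical $(m,b,k)$-forest has $b^k$ points. They lie in
a ball of radius $r$ and are $(r/b)$-separated, and $r/b\ge T^{-1/2}$ by
\eqref{eq:critical}. Hence $b^k\le Lb^d$. Together with \eqref{eq:basic}, this
gives
\[
  \kappa(2^\ell)\le d+\min\Bigl\{\ell,\ \frac{\log_2L}{\ell}\Bigr\}.
\]
The minima sum to at most $4\sqrt{\log_2L}$, as two geometric series. A doubling
space satisfies the hypothesis with constant $L$ and $d$. Every space satisfies
it with $d=0$ and $L=P(\A,T^{-1/2})$.

For (c), the last choice shows that the epochs with parameter $2^\ell$ use at
most $C'(\log_2T)/\ell$ batches, for some $C'=C'(\A)$. Skip all epochs with
$\ell<\ell_0:=4C'(\log_2T)/B$. The others use at most $B/2$ batches, which
leaves one for Cleanup. If an epoch is skipped, then $\gamma\ge2^{-26\ell_0}$ at
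Cleanup by \eqref{eq:schedule}. By \eqref{eq:radius}, Cleanup then costs at most
$16\,T^{52C'/B}\,T\rho$.
\end{proof}

\section{Lower bounds on the number of batches}

All our lower bounds use one lemma. It places a random path in each tree of a
forest, and only one of these paths ends at the optimal arm.

\begin{lemma}
\label{lem:forest}
Let $F\subseteq\A$ be an $(m,b,k)$-forest with $m\ge20$ and scales in
$[s_-,s_+]$. There is a finite family $\cM_F$ of $1$-Lipschitz functions on $\A$
with the following properties.
\begin{enumerate}[(i)]
\item For all $\mu\in\cM_F$ and $r>0$, the set $Z=S(16r)\cap F$ is a union of at
most $mb$ sets of diameter at most $r/2$, and $S(16r)=\Ball(Z,16r)$.
\item Let $0\le t'<t\le T$ and $w\ge1$ be integers with
\begin{equation}
  (t'+tb^{-w})\,s_+^2\le m/100.
  \label{eq:energy}
\end{equation}
Suppose that a policy, possibly randomized and with an adaptive grid, never has
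more than $k/w$ batches meeting the rounds $t'+1,\dots,t$. Then
$\E R(T)\ge ts_-/8$ for some $\mu\in\cM_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct the family and read off its near-optimal sets. We then compare each
instance with an environment that reveals the optimal path slowly.

\paragraph{The instances.}
The \emph{nodes} are $F$, its $m$ trees (generation $0$), their parts
(generation $1$), and so on down to single points (generation $k$). Let $s_\nu$
be the scale of node $\nu$, with $s_\nu=0$ for a point. Put
\[
  g_\nu(x)=\max\{D(x,\nu),\,s_\nu/2\}.
\]
If $\nu$ has parent $\pi$, its \emph{cell} is $U_\nu=\{x:D(x,\nu)<s_\pi/2\}$.
Cells of one generation are disjoint, and cells are nested along each branch.
We have
\begin{equation}
  g_\pi=s_\pi/2\ \text{ on }U_\nu,
  \qquad
  g_{\nu'}\ge g_\pi\ \text{ outside }U_\nu\text{ for every node }\nu'\subseteq\nu.
  \label{eq:local}
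\end{equation}
The second statement holds because $g_{\nu'}(x)\ge D(x,\nu)\ge
\max\{D(x,\pi),s_\pi/2\}$ for $x\notin U_\nu$.

Let $\theta=(\theta_1,\dots,\theta_m)$ consist of one point from each tree. Mark
every node, other than a single point, that contains one of these points. Define
\[
  \mu_{\theta}=-\min_{\nu\text{ marked}}g_\nu,
  \qquad
  \mu_{\theta,a}=\max\{\mu_\theta,\,-D(\cdot,\theta_a)\}\quad(1\le a\le m).
\]
Let $\cM_F$ consist of all the $\mu_{\theta,a}$. Each is $1$-Lipschitz with
maximum $0$. Write $U_a$ for the cell of tree $a$. By \eqref{eq:local}, arms
outside $U_a$ have gap at least $s_-/2$ under $\mu_{\theta,a}$.

\paragraph{Near-optimal sets.}
Among the marked nodes and $\{\theta_a\}$, consider those with $s_\nu\le32r$, and
let $Z$ be their union. Then $S(16r)=\Ball(Z,16r)$. The maximal such nodes are
either $F$ alone or at most one node per tree. Each is a point or splits into
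parts of diameter at most $s_\nu/64\le r/2$, which gives at most $mb$ parts.
A maximal node $\nu\ne F$ has a parent of scale above $32r$, so its distance
from $F\setminus\nu$ exceeds $32r$. Hence $S(16r)\cap F=Z$, proving (i).

\paragraph{A slowly revealing environment.}
Draw $\theta$ and $a$ uniformly and independently. Let $\nu_h$ be the node of
generation $h$ that contains $\theta_a$. For $0\le h\le k$, define $\mu^{(h)}$
like $\mu_\theta$, but with the nodes $\nu_h,\nu_{h+1},\dots$ unmarked. By
\eqref{eq:local}, $\mu^{(h)}$ agrees with both $\mu_\theta$ and $\mu_{\theta,a}$
outside $U_{\nu_h}$. Inside that cell it differs from each by at most $s_+/2$.

The \emph{slow environment} has mean $\mu^{(0)}$ in rounds $1,\dots,t'$. After
that, it has mean $\mu^{(nw)}$ during the $n$-th batch that meets the rounds
$t'+1,\dots,t$. This is well defined because $nw\le k$.

Run the policy for $t$ rounds. \emph{Abort} as soon as it selects an arm that
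takes the number of pulls in $U_a$ above $10t/m$, or above $10t'/m$ within the
first $t'$ rounds. The reward of that pull is not drawn. Let $\mathbb Q$,
$\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $\theta$, $a$ and this
stopped history under the slow environment, $\mu_\theta$ and $\mu_{\theta,a}$,
respectively.

Work under $\mathbb Q$ and consider the $n$-th of the batches above. Condition on
$a$, the coordinates of $\theta$ other than $\theta_a$, the node $\nu_{(n-1)w}$,
the policy's randomness, and all earlier batches. This determines the arms of the
batch and which pulls precede an abort. Earlier rewards depend on $\theta_a$ only
through $\nu_{(n-1)w}$. So $\nu_{nw}$ is still uniform among $b^w$ nodes with
disjoint cells in $U_a$, and each pull in $U_a$ falls in $U_{\nu_{nw}}$ with
probability at most $b^{-w}$. The chain rule for Gaussian rewards and
\eqref{eq:energy} give
\[
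  \mathrm{KL}(\mathbb Q\,\|\,\mathbb P_i)
  \le\frac12\Bigl(\frac{s_+}2\Bigr)^2\Bigl(\frac{10t'}m+\frac{10t}{m}\,b^{-w}\Bigr)
  \le\frac1{80},\qquad i=0,1.
\]

\paragraph{Regret.}
By Pinsker's inequality, the total variation distance between $\mathbb P_0$ and
$\mathbb P_1$ is at most $2/\sqrt{160}<1/5$. Under $\mu_\theta$ the unstopped run
is independent of $a$, so Markov's inequality bounds the probability of an abort
by $1/5$. Under $\mathbb P_1$ there is therefore no abort with probability above
$1/2$. In that case at most $10t/m\le t/2$ of the first $t$ pulls are in $U_a$,
and the regret is at least $ts_-/4$. The average of $\E R(T)$ over $\cM_F$ is
thus at least $ts_-/8$.
\end{proof}

Our first application shows that $\Psi_T$ is the right quantity for every space.
Fix $\alpha>0$. Call a policy on an arm set $\A'$ \emph{near-optimal} if
$\E R(T)\le(\log T)^\alpha\,T\rho(\mu)$ for every $1$-Lipschitz $\mu$ on $\A'$.

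\begin{theorem}[Optimality on every metric space]
\label{thm:every}
There are $c>0$ and $T_0$, depending only on $\alpha$, such that the following
holds for every compact $\A$ of diameter $1$ and every $T\ge T_0$.
\begin{enumerate}[(a)]
\item If a fixed grid with $B$ batches admits a near-optimal policy for every
finite $\A'\subseteq\A$, then $B\ge c\,\Psi_T(\A)$.
\item There is a finite $\A'\subseteq\A$ on which every near-optimal policy,
even with an adaptive grid, needs at least $c\,\Psi_T(\A)/\log\log T$ batches.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Lambda=(\log T)^\alpha$. Call $b\in W_T$ \emph{large} if
$b\ge\max\{\Lambda,H\}$ and $\kappa(b)\ge1$. By \eqref{eq:basic}, a large $b$ is
at least $64$, and
\begin{equation}
  \Psi_T\le\sum_{b\text{ large}}\kappa(b)+\cO_\alpha(\log\log T).
  \label{eq:large}
\end{equation}

\paragraph{One forest.}
Let $b$ be large. Take as the arm set a critical forest $F$ of depth
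$\kappa(b)$, with parameters $m\ge b$ and $r$. By Lemma~\ref{lem:forest}(i), all
zooming numbers of $\mu\in\cM_F$ are at most $mb$. With \eqref{eq:critical}, this
gives $\rho\le\sqrt{Hmb/T}\le rb^{-9/2}$.

Choose $t'=\lfloor T/b^{28}\rfloor$, $t=\lfloor T/b\rfloor$ and $w=27$. Since
$T\ge b^{10}$, we have $t\ge T/(2b)>t'$. Condition \eqref{eq:energy} holds
because
\[
  (t'+tb^{-w})r^2\le2Tr^2b^{-28}\le2Hmb^{-3}\le m/100.
\]
The regret bound in Lemma~\ref{lem:forest}(ii) is then at least
\[
  \frac{Tr}{16b^2}\ge\frac{b^{5/2}}{16}\,T\rho>\Lambda T\rho.
\]
So a near-optimal policy on $F$ must allow more than $\kappa(b)/27$ batches to
meet the rounds $t'+1,\dots,t$. Choosing the large $b$ with the greatest
$\kappa(b)$ and using \eqref{eq:large} proves (b). If no $b$ is large, (b) holds
because every policy uses at least one batch.

\paragraph{Adding over forests.}
For each large $b$, the grid in (a) has more than $\kappa(b)/27-1$ points in the
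interval $(T/b^{28},T/b)$. As $b$ runs through repeated squares, a point lies in
at most five of these intervals. By \eqref{eq:large},
\begin{equation}
  \Psi_T\le135B+\cO_\alpha(\log\log T).
  \label{eq:sum-forests}
\end{equation}

\paragraph{Two arms.}
We absorb the last term with the two-arm argument of \cite{prcs}. Take two arms
at distance $1$. There $\rho\le\sqrt{2H/T}$, so near-optimal regret is at most
$R_0=\Lambda\sqrt{2HT}$. For a given $i$, let $\delta=(t_{i-1}+1)^{-1/2}$ and
consider the mean vectors $(0,-\delta)$ and $(-\delta,0)$. The histories up to
$t_{i-1}$ have divergence at most $1/2$, hence total variation at most $1/2$. One
of the two instances therefore has regret at least $t_i\delta/4$.

It follows that $t_i+1\le5R_0\sqrt{t_{i-1}+1}$ for all $i$, so
$T\le(25R_0^2)^{1-2^{-B}}$. Hence $T^{2^{-B}}\le50H\Lambda^2$, and
$B\ge\frac12\log\log T$ for large $T$. With \eqref{eq:sum-forests}, this proves
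(a).
\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:every}, the smallest fixed grid that
serves all arm sets in $\A$ has $\Theta(\Psi_T(\A))$ batches. If the grid may
depend on the arm set or on the data, our bounds for a general space differ by a
factor $\cO(\log\log T)$, which we do not close. The next two theorems have no
such gap. Each uses one arm space for all horizons, allows adaptive grids, and
lets the policy know the zooming parameters.

\begin{theorem}[Finite covering dimension]
\label{thm:sqrt}
For all $0<z<d$, there are a compact space $\A$ of covering dimension at most $d$
and constants $c,C>0$ with the following property. For all large $T$, every
policy with at most $B$ batches, where $1\le B\le c\sqrt{\log T}$, has
\[
  \E R(T)\ge\tfrac18\,T^{\frac{z+1}{z+2}+\frac cB}
\]
on some $1$-Lipschitz instance satisfying $N_r\le Cr^{-z}$ for all $0<r<1$.
\end{theorem}

Together with Corollary~\ref{cor:upper}, this determines the worst-case price of
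batching on such spaces. The zooming bound is multiplied by $T^{\Theta(1/B)}$ for
$B\le c\sqrt{\log T}$, which exceeds every power of $\log T$. It is multiplied by
only a constant once $B$ is a large enough multiple of $\sqrt{\log T}$.

\begin{proof}
We build the space from finite forests that accumulate at one point, and choose
the forest according to $T$ and $B$.

\paragraph{The space.}
Let $q=1/64$, $\varepsilon=\min\{1,(d-z)/z\}$ and
$\phi(i)=2^{\lfloor6zi\rfloor}$, so that $q^{-zi}/2<\phi(i)\le q^{-zi}$. On
integer sequences $x=(x_0,x_1,\dots)$, use the metric
$D(x,y)=q^{\min\{i:x_i\ne y_i\}}$. For integers $h\ge1/z$ and $2h\le n\le h^2$,
put
\[
  m=\phi(n-h),\qquad b=\phi(h),\qquad k=\lfloor\varepsilon n/h\rfloor.
\]
Let $F_{h,n}$ be the set of sequences with
\[
  x_{h-1}=n,\qquad
  1\le x_i\le\frac{\phi(i-h+1)}{\phi(i-h)}\ \ (h\le i<n),\qquad
  1\le x_i\le b\ \ (n\le i<n+k),
\]
and all other coordinates zero. Grouped by prefixes, $F_{h,n}$ is an
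$(m,b,k)$-forest with $m\ge b\ge64$ and scales $q^{n-1},\dots,q^{n+k-1}$. Let
$\A$ consist of all these forests and the zero sequence. It is compact, since
only finitely many of its points lie outside any ball around zero.

\paragraph{Covering and zooming numbers.}
Let $q^i<r\le q^{i-1}$ with $i\ge1$. The points of an $r$-separated set have
distinct prefixes of length $i$. Forests with $h>i$ contribute only the zero
prefix. If $h\le i\le n$, then $F_{h,n}$ has $\phi(i-h)$ such prefixes. If $i>n$,
it has at most $mb^k\le q^{zh}q^{-dn}$. Both counts are at most $q^{zh}q^{-di}$,
so
\[
  P(\A,r)\le1+q^{-di}\sum_hh^2q^{zh}=\cO(r^{-d}).
\]

Now let $\mu\in\cM_F$ with $F=F_{h,n}$, so that $S(16r)\subseteq\Ball(F,16r)$. If
$i\le h$, every point of this set begins with $i-1$ zeros, and hence
$N_r\le i^2+1$. If $i>h$, then $S(16r)\subseteq F$. In that case
$N_r\le\phi(i-h)\le q^{-zi}$ for $i\le n$, and Lemma~\ref{lem:forest}(i) gives
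$N_r\le mb\le q^{-zn}\le q^{-zi}$ for $i>n$. Thus $N_r\le Cr^{-z}$, with $C$
depending only on $z$.

\paragraph{Choice of the forest.}
Define $u$ by $q^u=T^{-1/(z+2)}$, and set
\[
  w=\Bigl\lceil\frac{8z+18}{z}\Bigr\rceil,\qquad
  c_1=\frac{\varepsilon}{4w},\qquad
  h=\Bigl\lceil\frac{c_1u}{B}\Bigr\rceil,\qquad
  n=\lfloor u\rfloor-2h.
\]
Suppose that $B\le c_1\sqrt u$ and that $T$ is large. Then
$\sqrt u\le h\le2c_1u/B\le u/16$ and $n\ge u/2$. Hence $F_{h,n}$ is one of our
forests, and $wB\le k\le h$.

With $s_+=q^{n-1}$ and $n\ge u-2h-1$, we obtain
\[
  \frac{Ts_+^2}{m}\le2\,q^{-(z+2)u+2(n-1)+z(n-h)}
  \le2\cdot64^{(4z+8)h}\le\frac{b^w}{100},
\]
where the last step uses $b\ge64^{zh/2}$ and $h\ge2$. So
Lemma~\ref{lem:forest}(ii) applies with $t'=0$ and $t=T$. Since
$s_-=q^{n+k-1}\ge q^{u-h}$, some instance has
\[
  \E R(T)\ge\tfrac18\,Tq^{u-h}
  \ge\tfrac18\,T^{\frac{z+1}{z+2}+\frac{c_1}{(z+2)B}}.
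\]
As $u$ is a constant multiple of $\log T$, the theorem follows.
\end{proof}

When the covering dimension is infinite, too few batches can erase the
polynomial gain altogether. This already happens for the Hilbert cube.

\begin{theorem}[The Hilbert cube]
\label{thm:cube}
Let $\A=\prod_{i\ge0}[0,2^{-i}]$ with the supremum metric, and consider the
$1$-Lipschitz instances with $N_r\le140\,r^{-8}$ for $0<r<1$.
Algorithm~\ref{alg} has regret $\widetilde{\cO}(T^{9/10})$ on all of them, with
$\cO(\log T)$ batches. For each $\varepsilon\in(0,1)$ and all large $T$, every
policy with at most $\varepsilon^2(\log_2T)/210$ batches has
$\E R(T)\ge T^{1-\varepsilon}/16$ on one of them.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with \eqref{eq:zoom} and
Corollary~\ref{cor:upper}(a). For the lower bound, let
$n=\lfloor\varepsilon(\log_2T)/9\rfloor$. In the first $n$ coordinates, take
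\[
  F=\Bigl\{\sum_{h=0}^n2^{-n-8h}\xi_h:\ \xi_0,\dots,\xi_n\in\{0,1\}^n\Bigr\}.
\]
Fixing $\xi_0,\dots,\xi_h$ leaves a set of diameter at most $2^{-n-8h}/255$. So
$F$ is a $(2^n,2^n,n)$-forest with scales $2^{-n-8h-1}$, $0\le h\le n$.

Only $1+\lfloor\log_2(1/r)\rfloor$ coordinates have length at least $r$. Hence
$P(\Ball(x,17r),r)\le35^{1+\log_2(1/r)}\le35r^{-6}$ for every $x$. Let
$\mu\in\cM_F$. If $r\ge2^{1-n}$, then $F$ has diameter at most $r$, and one ball
of radius $17r$ covers $S(16r)$. Otherwise Lemma~\ref{lem:forest}(i) covers
$S(16r)$ by $4^n\le4r^{-2}$ such balls. In both cases $N_r\le140r^{-8}$.

Take $w=\lceil20/\varepsilon\rceil$. For large $T$ we have
$n\ge\varepsilon(\log_2T)/10$, so $2^{nw}\ge T^2$ and
$n/w\ge\varepsilon^2(\log_2T)/210$. Lemma~\ref{lem:forest}(ii) with $t'=0$ and
$t=T$ gives regret at least $2^{-9n-4}T\ge T^{1-\varepsilon}/16$.
\end{proof}

\end{document}
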